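\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RV}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{Attainable Limit Distributions of Truncated Mean Estimators for Extremely Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks which limit distributions an estimator of a mean, or of a truncated mean, can have when the tail is only known to be regularly varying with index $\alpha<2$. For $1<\alpha<2$ we give a necessary and sufficient condition. Under the stable normalization, some estimator has the limit $Q$ for every such population if and only if there is an $M$ with $Q(y-r,y+r)\ge\exp\{-M(|y|^{\alpha/(\alpha-1)}+r^{-M})\}$ for all $y\in\R$ and $0<r\le1$. In particular, every nondegenerate normal law is attainable, with no second-order condition and no knowledge of $\alpha$. Normal limits are also attainable for all $0<\alpha<2$ at the critical truncation level, where the truncated sample mean is not asymptotically normal. No estimator has a faster rate on the whole class.
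\end{abstract}

\section{Introduction}

Insurance losses, file sizes and similar data are often modelled by i.i.d.\ nonnegative variables $X_1,\dots,X_n$ with tail $\bar F(x)=1-F(x)=x^{-\alpha}L(x)$, where $0<\alpha<2$ and $L$ is slowly varying. Let $\RV_\alpha$ be the class of all such $F$, and let $c_n=\inf\{x:\bar F(x)\le1/n\}$. The sample mean fluctuates on the scale $c_n/n$ and has a stable limit.

When the mean is finite, that limit can be handled by subsampling (Romano and Wolf [19]). Peng [16, 17] and Johansson [8] obtained normal theory by fitting a Pareto model to the $k_n\to\infty$ largest observations; see also [3]. These results need a second-order condition on $L$, and $k_n$ must be matched to it. M\"uller and Wang [14] and M\"uller [13] keep $k$ fixed in related problems and work with nonnormal limits. Minimax lower bounds for tail parameters are given in [5, 6, 15]. The optimal orders of deviation bounds and confidence intervals for the mean under moment conditions are found in [4, 7].

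Tang and Han [20] avoid second-order conditions, and cover infinite means, by testing the truncated mean $\mu(b_n)=\E[X_1I(X_1\le b_n)]$. They show that their statistics, which are built on the truncated sample mean, are asymptotically standard normal if and only if
\[
h_n:=n\bar F(b_n)\to\infty .
\]
For a critical sequence, $h_n\to h\in(0,\infty)$, the limit is neither normal nor stable. The ordinary mean corresponds to $h_n=0$.

This raises a question. \emph{Is the loss of normality a property of the truncated sample mean, or is it shared by all estimators? More generally, which limit laws can one estimator have for every $F\in\RV_\alpha$?} We show that normality can be restored, and for $1<\alpha<2$ we find all the possible laws. We know of no earlier result of either kind under regular variation alone.

The construction borrows three ideas. The largest observations are replaced by a Pareto extrapolation, as in Weissman [21] and Peng [16]. Their number is chosen by a rule of Lepskii's type [11]. The resulting estimators are fed into a version of the Bernoulli factory of Keane and O'Brien [9], which reaches a prescribed probability by repeatedly subtracting a part that can be simulated. Our necessary and sufficient condition plays the role of their polynomial bound. The negative results use a diagonal construction of the kind that is standard for pointwise lower bounds; compare [1].

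Section 2 constructs the estimators and two test statistics. Section 3 gives their limit distributions and the necessary and sufficient condition. Section 4 relates the condition to stable laws, Section 5 applies the results to testing, and Section 6 concludes. The proofs are in the Appendix.

\section{Two test statistics with a corrected truncated mean}

We consider sequences $b_n\in(0,\infty]$ satisfying one of two conditions:
\[
\text{(I)}\quad h_n\to h\in(0,\infty);\qquad\qquad
\text{(II)}\quad h_n\to h=0\ \text{ and }\ 1<\alpha<2 .
\]
Condition (II) includes $b_n=\infty$, for which $\mu(b_n)=\E X_1$. An \emph{estimator} is a sequence $\tilde\mu_n(b)$ of Borel functions of $(X_1,\dots,X_n,b)$. Our negative results also hold for randomized estimators. We write $\Rightarrow$ for convergence in distribution and put $\gamma=1/\alpha$.

We have $\mu(b)=\int_0^b\bar F-b\bar F(b)$ and $n\bar F(c_nx)\to x^{-\alpha}$. With Potter's bounds ([2], Theorem 1.5.6), this gives, under (I) or (II),
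\[
\Big(\frac{c_n}{b_n}\Big)^{\alpha}\to h,\qquad
\frac{n[\mu(b_n)-\mu(c_n)]}{c_n}\to\lambda_\alpha(h):=\int_h^1u^{-\gamma}du. \tag{1}
\]
So the unknowns are the location $\mu(c_n)$ and the scale $c_n/n$. Let $G$ be the group of maps $g=(m,s):y\mapsto m+sy$ with $s>0$, under composition, and put
\[
\theta_n=(\mu(c_n),\,c_n/n)\in G .
\]

Let $\hat\alpha_n$ be Hill's estimator from the $\lfloor\sqrt n\rfloor$ largest observations, clipped to $[1/n,2-1/n]$. It is consistent for every $F\in\RV_\alpha$ (Mason [12]). With $X_{(1)}\ge X_{(2)}\ge\cdots$ the order statistics, define
\[
\Delta_{n,k}=\max_{k\le i\le j\le\sqrt n}
\frac{|\log(j/i)-\hat\alpha_n\log(X_{(i)}/X_{(j)})|}{1+\log(j/i)} .
\]
Given $\eps>0$ and an integer $k_0\ge1$, let $K=\min\{k\ge k_0:\Delta_{n,k}\le\eps\}$. We estimate $\theta_n$ by
\[
Y_n=\Big(\frac1n\sum_{i>K}X_{(i)}+\frac1n\sum_{i\le K}\Big(\frac Ki\Big)^{1/\hat\alpha_n}X_{(K)},\ \ \frac1nK^{1/\hat\alpha_n}X_{(K)}\Big). \tag{2}
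\]
Whenever a statistic is undefined, it is given an arbitrary fixed value. We also use a pilot estimator $Z_{n,0}=(\bar X,\,X_n^*/n)$, where $\bar X$ is the mean of the first $\lfloor n/2\rfloor$ observations and $X_n^*=\max\{1,X_1,\dots,X_{\lfloor n/2\rfloor}\}$.

For $A\ge3$, let $p_A(\alpha)=\min\{A,\alpha/(\alpha-1)\}$ if $\alpha>1$, and $p_A(\alpha)=A$ otherwise. Note that $p_A(\alpha)>2$. We measure the size of $g=(m,s)$ by
\[
\Lambda_A(\alpha,g)=A\big[(1+|m|)^{p_A(\alpha)}+s^A+s^{-A}\big].
\]
Applying (2) to disjoint blocks of the sample gives independent estimators whose errors have very thin tails.

\medskip
\textbf{Lemma 1.} \textit{There are statistics $Z_{n,\ell}\in G$ and $U_{n,\ell}\in[0,1]$, $\ell\ge1$, such that for all $0<\alpha<2$ and $F\in\RV_\alpha$,
\[
\big(\theta_n^{-1}Z_{n,0},\,(\theta_n^{-1}Z_{n,\ell},U_{n,\ell})_{\ell\ge1}\big)\Rightarrow\big(Z_0,\,(Z_\ell,U_\ell)_{\ell\ge1}\big)
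\]
in the product topology. The limit variables are mutually independent and the $U_\ell$ are uniform. For $\ell\ge1$, the law of $Z_\ell$ depends on $F$ only through $\alpha$ and is weakly continuous in $\alpha$. For every $A\ge3$, compact $\mathcal K\subset(0,2)$ and neighbourhood $B$ of $\id\in G$,}
\[
\lim_{\ell\to\infty}\ \sup_{\alpha\in\mathcal K}\E_\alpha\big[e^{\Lambda_A(\alpha,Z_\ell)}I(Z_\ell\notin B)\big]=0. \tag{3}
\]

Let $D$ be a locally compact subset of $(0,2)\times[0,\infty)$, with points $\vartheta=(\alpha,\beta)$. Call $f:D\times G\to(0,\infty)$ \emph{moderate} if it is continuous and, for each compact $D_0\subset D$, there is an $A$ with
\[
f(\vartheta,g)\ge\exp\{-\Lambda_A(\alpha,g^{-1})\}\qquad\text{on }D_0\times G. \tag{4}
\]
The next lemma samples exactly from a law that depends on an unknown $g$, using only the noisy copies $gZ_\ell$.

\medskip
\textbf{Lemma 2.} \textit{Let $\{Q_{\vartheta,g}\}$ be a weakly continuous family of laws on $\R$ such that $(\vartheta,g)\mapsto Q_{\vartheta,g}(O)$ is moderate for every nonempty bounded open interval $O$. Then there is a Borel map $\Psi:D\times(G\times[0,1])^{\mathbb N}\to\R$ with the following property. For every $(\vartheta,g)$, under $\Prob_\alpha$, the point $(\vartheta,(gZ_\ell,U_\ell)_{\ell\ge1})$ is almost surely a continuity point of $\Psi$, and the value of $\Psi$ there has law $Q_{\vartheta,g}$.}

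\medskip
Put $\hat\vartheta_n=(\hat\alpha_n,(X_n^*/b)^{\hat\alpha_n})$. Our estimators have the form
\[
\tilde\mu_n(b)=\bar X+\frac{X_n^*}{n}\,\Psi\Big(\hat\vartheta_n,\ (Z_{n,0}^{-1}Z_{n,\ell},\,U_{n,\ell})_{\ell\ge1}\Big), \tag{5}
\]
where the family $Q_{\vartheta,g}$ is chosen according to the desired limit. To test $H_0:\mu(b_n)=\mu_0(b_n)$, fix $\sigma>0$ and let
\[
\tilde T_n=\frac{n[\tilde\mu_n(b_n)-\mu_0(b_n)]}{\sigma X_n^*},\qquad
\tilde T_n^o=\frac{n[\tilde\mu_n(b_n)-\mu_0(b_n)]}{\sigma\sqrt{Var(b_n)}}, \tag{6}
\]
where $Var(b_n)=n\,Var(X_1I(X_1\le b_n))$. As in [20], the first statistic is for an unknown scale and the second for a known one.

\section{Asymptotic distributions of the estimators and test statistics}

For any estimator, write
\[
e_n=\frac{n[\tilde\mu_n(b_n)-\mu(b_n)]}{c_n}.
\]

\subsection{Normal limits}

\textbf{Theorem 1.} \textit{Let $\sigma>0$. For each statement below there is one estimator, depending only on $\sigma$, for which the statement holds for all $0<\alpha<2$ and all $F\in\RV_\alpha$.}

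\textit{(i) Under (I) or (II), $e_n\Rightarrow N(0,\sigma^2)$.}

\textit{(ii) Under $H_0$ and (I) or (II), $\tilde T_n\Rightarrow N(0,1)$, and $\tilde T_n$ is asymptotically independent of $X_n^*/c_n$.}

\textit{(iii) Under $H_0$ and (I), $\tilde T_n^o\Rightarrow N(0,1)$.}

\medskip
The variance $\sigma^2$ may be arbitrarily small. The next theorem shows that it cannot be zero, and that the restriction $\alpha>1$ in (II) is needed.

\medskip
\textbf{Theorem 2.} \textit{Fix $0<\alpha<2$, and allow all estimators to depend on $\alpha$.}

\textit{(i) No estimator has $e_n\to0$ in probability for all $F\in\RV_\alpha$ and all $\{b_n\}$ satisfying (I). If $\alpha>1$, none has $e_n\to0$ in probability for all $F\in\RV_\alpha$ with $b_n=\infty$.}

\textit{(ii) No statistic $\hat c_n$ has $\hat c_n/c_n\to1$ in probability for all $F\in\RV_\alpha$.}

\textit{(iii) If $\alpha\le1$, then for every estimator there are $F\in\RV_\alpha$ and finite $b_n$ with $h_n\to0$ for which $\{e_n\}$ is not tight.}

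\medskip
\textbf{Remark 1.} Under a second-order condition, Peng's estimator has error $o_P(c_n/n)$. By Theorem 2(i), no data-driven choice of $k_n$ and no bias correction can extend this to all of $\RV_\alpha$. By Theorem 2(ii), the error in Theorem 1(i) is normal on the exact scale $c_n/n$, although that scale cannot be estimated consistently.

\subsection{All attainable limits}

The following is our main result.

\medskip
\textbf{Theorem 3.} \textit{Let $1<\alpha<2$ and let $Q$ be any probability law on $\R$. The following are equivalent.}

\textit{(i) Some estimator has $e_n\Rightarrow Q$ for all $F\in\RV_\alpha$ with $b_n=\infty$.}

\textit{(ii) Some estimator has $e_n\Rightarrow Q$ for all $F\in\RV_\alpha$ and all $\{b_n\}$ satisfying (I).}

\textit{(iii) Some estimator has $e_n\Rightarrow Q$ for all $0<a\le\alpha$, all $F\in\RV_a$, and all $\{b_n\}$ satisfying (I) or (II) with index $a$.}

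\textit{(iv) There is a constant $M>0$ such that}
\[
Q(y-r,y+r)\ge\exp\big\{-M\big(|y|^{\alpha/(\alpha-1)}+r^{-M}\big)\big\}\qquad(y\in\R,\ 0<r\le1). \tag{7}
\]

We call such a law \emph{attainable on $\RV_\alpha$}. The next corollary is immediate from (7).

\medskip
\textbf{Corollary 1.} \textit{Let $1<\alpha<2$.}

\textit{(i) Every law attainable on $\RV_\alpha$ has support $\R$, and its translates and nonzero rescalings are attainable.}

\textit{(ii) The law $(1-\delta)Q'+\delta N(0,1)$ is attainable for every law $Q'$ and every $0<\delta\le1$.}

\medskip
\textbf{Remark 2.} Taking $Q'$ to be the point mass at $0$, we see that the limiting error can be zero with probability $0.99$, but not with probability one.

\section{The relationship between attainable and stable distributions}

Let $S_{a,1}$ and $S_{a,-1}$ be the totally skewed stable variables of index $a$. The sample mean has a limit of type $S_{\alpha,1}$. This law lies on the boundary of (7).

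\medskip
\textbf{Theorem 4.} \textit{Let $1<\alpha<2$.}

\textit{(i) For $1<a<2$, the laws of $S_{a,1}$ and $S_{a,-1}$ are attainable on $\RV_\alpha$ if and only if $a\ge\alpha$.}

\textit{(ii) For $p>0$, the law with density proportional to $\exp(-|y|^p)$ is attainable on $\RV_\alpha$ if and only if $p\le\alpha/(\alpha-1)$.}

\medskip
Thus, among the laws in (ii), the normal law has the thinnest tails that are attainable for every $\alpha\in(1,2)$. The exponent has a simple meaning. A small change of the tail at the level of the $k$th largest observation moves the mean by order $k^{1-1/\alpha}c_n/n$, and costs relative entropy of order $k$. A move of $yc_n/n$ therefore costs order $|y|^{\alpha/(\alpha-1)}$.

\section{An application to hypothesis testing}

Take the estimator of Theorem 1(ii), and reject $H_0$ when $|\tilde T_n|>z$. Under (I) or (II) the size tends to $2\Phi(-z)$, whatever $\alpha$, $L$ and $h$ are. Equivalently,
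\[
\tilde\mu_n(b_n)\pm z\sigma X_n^*/n
\]
is an asymptotically exact confidence interval for $\mu(b_n)$.

Suppose instead that $n[\mu(b_n)-\mu_0(b_n)]/c_n\to\delta$. Since $X_n^*/c_n\Rightarrow(2\Gamma_1)^{-\gamma}$ with $\Gamma_1$ standard exponential, Theorem 1(ii) shows that the power tends to
\[
\int_0^\infty\Big[\Phi\Big(-z+\frac{\delta(2u)^\gamma}{\sigma}\Big)+\Phi\Big(-z-\frac{\delta(2u)^\gamma}{\sigma}\Big)\Big]e^{-u}du .
\]
For $\delta\ne0$ this exceeds the size, and it tends to one as $\sigma\to0$.

For example, take $F(x)=1-x^{-1/2}$, $x\ge1$, the distribution simulated in [20], and $b_n=n^2$. Then $h_n=1$ and $\mu(b_n)=n-1$. The truncated sample mean has a nonnormal limit, while the estimator of Theorem 1(i) satisfies $\tilde\mu_n(n^2)/n\Rightarrow N(1,\sigma^2)$.

\section{Conclusion}

The condition $h_n\to\infty$ is needed for the normality of the truncated sample mean, but other estimators have normal limits at the critical level and, when $\alpha>1$, beyond it. What no estimator can improve throughout $\RV_\alpha$ is the rate $c_n/n$. For $1<\alpha<2$, the only constraint on the limit at this rate is (7).

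These are existence results for i.i.d.\ samples, and the convergence is pointwise in $F$. We make no claim about the finite-sample accuracy or the computational cost of (5). For $\alpha\le1$ we have shown that many laws are attainable at the critical level, but we have not characterized them.

\newpage
\section*{APPENDIX: Proofs of the Lemmas and Theorems}

The function $\Lambda_A$ increases with $A$. Moreover, for every $A$ and every compact $\mathcal C\subset G$ there is an $A'$ such that
\[
\Lambda_A(\alpha,dgd')\le\Lambda_{A'}(\alpha,g)\qquad(d,d'\in\mathcal C,\ g\in G,\ 0<\alpha<2). \tag{A.1}
\]
Indeed, if $g=(m,s)$, the location of $dgd'$ is $O(1+|m|+s)$ and its scale is comparable to $s$.

\bigskip
\noindent\textbf{Proof of Lemma 1.} Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $t_i=\log(i/\Gamma_i)$. Almost surely $t_i=O(i^{-\rho})$ for every $\rho<1/2$. We use the joint limit theorem for sums and extremes ([10]; [18], Section 7.2): for $F\in\RV_\alpha$,
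\[
\Big(\Big(\frac{X_{(i)}}{c_n}\Big)_{i\ge1},\ \frac{\sum_{i\le n}X_i-n\mu(c_n)}{c_n}\Big)\Rightarrow
\Big((\Gamma_i^{-\gamma})_{i\ge1},\ \kappa_\alpha+\sum_{i\ge1}(\Gamma_i^{-\gamma}-i^{-\gamma})\Big). \tag{A.2}
\]
Here $\kappa_\alpha=\lim_k(\sum_{i\le k}i^{-\gamma}-\int_1^ku^{-\gamma}du)$, which is continuous in $\alpha$.

\medskip
\emph{Step 1: the limit of (2).} Put
\[
\Delta_k=\sup_{k\le i\le j}\frac{|t_j-t_i|}{1+\log(j/i)} ,
\]
which decreases to $0$ almost surely. First compute $\Delta_{n,k}$ with $\alpha$ in place of $\hat\alpha_n$. Represent $X_{(i)}=q(V_i)$, where $V_i=\Gamma_i/\Gamma_{n+1}$ and
\[
q(u)=\inf\{x:\bar F(x)\le u\}=u^{-\gamma}e^{\gamma\omega(u)},
\]
with $e^{\omega}$ slowly varying at $0$. Then
\[
\log(j/i)-\alpha\log(X_{(i)}/X_{(j)})=t_j-t_i+\omega(V_j)-\omega(V_i).
\]
For each $\delta>0$, Potter's bounds give $|\omega(u)-\omega(v)|\le\delta(1+|\log(u/v)|)$ for all small $u,v$. Also $V_{\lfloor\sqrt n\rfloor}\to0$ and $\log(V_j/V_i)\le\log(j/i)+2\sup_l|t_l|$. Hence, in this representation, $\Delta_{n,k}\to\Delta_k$ and $X_{(i)}/c_n\to\Gamma_i^{-\gamma}$ almost surely.

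This convergence holds jointly with (A.2). Indeed, the joint laws are tight, and in any subsequential limit both the $\Delta_k$ and the sum are the stated functions of $(\Gamma_i)$. The same bounds show that
\[
\max_{i\le j\le\sqrt n}\frac{\log(X_{(i)}/X_{(j)})}{1+\log(j/i)}=O_P(1).
\]
So replacing $\alpha$ by any consistent estimator changes $\Delta_{n,k}$ by $o_P(1)$.

We always take $\eps$ outside the countable set of atoms of the $\Delta_k$. Then the index $K$ in (2) converges, jointly with the rest, to $K_\infty=\min\{k\ge k_0:\Delta_k\le\eps\}$. Write $u_i=t_{\max(i,K_\infty)}$. Substitution in (2) gives
\[
\theta_n^{-1}Y_n\Rightarrow(\kappa_\alpha,1)\,Y,\qquad
Y=(m_*,s_*)=\Big(\sum_{i\ge1}i^{-\gamma}(e^{\gamma u_i}-1),\ e^{\gamma u_1}\Big). \tag{A.3}
\]
The $u_i$ do not depend on $\alpha$, and the series converges locally uniformly in $\gamma>1/2$. So $Y$ is almost surely continuous in $\alpha$.

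\medskip
\emph{Step 2: the tails of $Y$.} We claim that, given $A$ and a compact $\mathcal K\subset(0,2)$, every sufficiently small $\eps$ satisfies
\[
\lim_{k_0\to\infty}\ \sup_{\alpha\in\mathcal K}\E\big[e^{\Lambda_A(\alpha,Y)}I(Y\notin B)\big]=0 \tag{A.4}
\]
for each neighbourhood $B$ of $\id$.

Let $\tau=1/p_A(\alpha)=\max(1/A,1-\gamma)$, so that $i^{-\gamma}\le i^{\tau-1}$. Let $\tau_1<1/2$ and $\gamma_1$ be the maxima of $\tau$ and $\gamma$ on $\mathcal K$. Fix $\rho\in(\tau_1,1/2)$ and assume $\eps\le\min\{1,1/(2A\gamma_1)\}$. Constants $C$ in this step depend only on $A$, $\mathcal K$ and $\rho$.

Let $\nu$ be the least $k\ge1$ such that $|t_i|\le\eps(k/i)^\rho$ for all $i\ge k$. Chernoff's bound gives $\Prob(|t_i|>x)\le2e^{-ix^2/3}$ for $0<x\le1$. For $i\ge k$ we have $i(k/i)^{2\rho}\ge(k+i^{1-2\rho})/2$. Therefore
\[
\Prob(\nu>k)\le2e^{-\eps^2k/6}\sum_{i\ge1}\exp(-\eps^2i^{1-2\rho}/6), \tag{A.5}
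\]
and the sum is finite.

For $i\ge\nu$ we have $|u_i|\le\eps(\nu/i)^\rho$. For $i<\nu$, the inequality $\Delta_{K_\infty}\le\eps$ gives $|u_i-u_\nu|\le\eps(1+\log(\nu/i))$, and so $|u_i|\le\eps(2+\log(\nu/i))$. Using $|e^x-1|\le|x|e^{|x|}$, we get, for every $k_0$,
\[
|m_*|\le C\eps\Big[\sum_{i<\nu}i^{\tau-1}\Big(2+\log\frac\nu i\Big)\Big(\frac\nu i\Big)^{1/(2A)}+\sum_{i\ge\nu}i^{\tau-1}\Big(\frac\nu i\Big)^\rho\Big]\le C\eps\,\nu^\tau .
\]
The last step compares the sums with integrals and uses $1/A\le\tau\le\tau_1<\rho$. Likewise $s_*^{\pm A}\le e\sqrt\nu$. If $C\eps\le1$, it follows that
\[
\Lambda_A(\alpha,Y)\le A2^A\big(1+(C\eps)^{1/\tau_1}\nu\big)+2eA\sqrt\nu .
\]
Since $1/\tau_1>2$, the coefficient of $\nu$ is at most $\eps^2/12$ for small $\eps$. By (A.5), $e^{\Lambda_A(\alpha,Y)}$ then has an integrable bound that does not depend on $k_0$ or on $\alpha\in\mathcal K$.

Finally, for $k_0\ge\nu$ we have $|u_i|\le\eps(\nu/\max(i,k_0))^\rho$ for all $i$. So $Y\to\id$ almost surely as $k_0\to\infty$, uniformly on $\mathcal K$. Dominated convergence gives (A.4).

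\medskip
\emph{Step 3: the blocks.} Let $w_\ell=2^{-\ell-2}$. From the observations not used by the pilot, take two blocks of size $n_\ell=\lfloor w_\ell n\rfloor$ for each $\ell\ge1$, all disjoint. By (1),
\[
\theta_n^{-1}\theta_{n_\ell}\to(\lambda_\alpha(1/w_\ell),\,w_\ell^{\gamma-1}). \tag{A.6}
\]
Let $d_\ell(\alpha)$ be this limit multiplied on the right by $(\kappa_\alpha,1)$. Compute (2) on the first block, using $\hat\alpha_n$ and constants $\eps_\ell$, $k_{0,\ell}$. Multiply the result on the right by $d_\ell(\hat\alpha_n)^{-1}$, and call this $Z_{n,\ell}$. By (A.3),
\[
\theta_n^{-1}Z_{n,\ell}\Rightarrow Z_\ell=d_\ell(\alpha)\,Y\,d_\ell(\alpha)^{-1}.
\]
Let $B_\ell=\{(m,s):|m|+|\log s|<1/\ell\}$. By (A.1) and (A.4), we can choose $\eps_\ell$ and $k_{0,\ell}$ so that
\[
\E_\alpha\big[e^{\Lambda_{\ell+2}(\alpha,Z_\ell)}I(Z_\ell\notin B_\ell)\big]\le1/\ell
\qquad\text{for }\ \frac1{\ell+1}\le\alpha\le2-\frac1{\ell+1}.
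\]
This gives (3).

Split the second block into pairs, and let $\xi_i$ be the sign of the difference within the $i$th pair. Put $U_{n,\ell}=\Phi\big(\sum\xi_i/(\sum\xi_i^2)^{1/2}\big)$, which has a uniform limit by the central limit theorem. The pilot converges by (A.2) and by (A.6) with $1/2$ in place of $w_\ell$. The blocks are independent and $\hat\alpha_n$ tends to a constant, so the convergence is joint and the limits are independent. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma 2.} A continuous function that is bounded below by a positive multiple of a moderate function is moderate. We call $(\vartheta,(gZ_\ell,U_\ell)_{\ell\ge1})$ the input.

\medskip
\emph{Step 1: discrete laws.} Let $(f_i)$ be a countable family of moderate functions with sum $1$, and let $\mathcal N\subset\mathbb N$ be infinite. We construct a Borel map that uses only $\vartheta$ and the coordinates in $\mathcal N$, is almost surely constant near the input, and equals $i$ with probability $f_i(\vartheta,g)$.

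Take continuous $\chi_j:D\times G\to[0,1]$ with compact supports, such that on any compact set $\chi_j=1$ for all large $j$. Start with $f_{1,i}=f_i$. Suppose the $f_{j,i}$ are moderate and sum to $1$ over $i$. By Dini's theorem there is a finite set $I_j$ with $\sum_{i\in I_j}f_{j,i}\ge1/2$ on the support of $\chi_j$. Define
\[
a_{j,i}=\tfrac12\chi_jf_{j,i}\,I(i\in I_j),\qquad
\bar a_{j,i}(\vartheta,g)=\E_\alpha\,a_{j,i}(\vartheta,gZ_{\ell_j}).
\]
We claim that $\ell_j\in\mathcal N$, with $\ell_j>\ell_{j-1}$, can be chosen so that
\[
\bar a_{j,i}\le\tfrac34f_{j,i}\qquad\text{on all of }D\times G,\text{ for all }i. \tag{A.7}
\]
We need only consider $i\in I_j$, and those $z$ for which $x=gz$ has $(\vartheta,x)$ in the support of $\chi_j$. By compactness there is a neighbourhood $B$ of $\id$ such that $f_{j,i}(\vartheta,x)\le\frac54f_{j,i}(\vartheta,xz^{-1})$ for all such $i$ and $(\vartheta,x)$ and all $z\in B$. For arbitrary $z$ we have $g^{-1}=zx^{-1}$, so (4) and (A.1) give $f_{j,i}(\vartheta,g)\ge e^{-\Lambda_{A'}(\alpha,z)}$, with $A'$ depending only on $j$. Hence
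\[
a_{j,i}(\vartheta,gz)\le f_{j,i}(\vartheta,g)\Big[\tfrac58+e^{\Lambda_{A'}(\alpha,z)}I(z\notin B)\Big].
\]
The relevant $\alpha$ lie in a compact set, so (3) gives (A.7) for large $\ell_j$.

The functions $\bar a_{j,i}$ are continuous, by the weak continuity in Lemma 1. Thus
\[
f_{j+1,i}=\frac{f_{j,i}-\bar a_{j,i}}{1-\sum_k\bar a_{j,k}}\ \ge\ \tfrac14f_{j,i}
\]
are moderate and sum to $1$, and the induction continues.

The map is defined in stages. At stage $j$, lay out consecutive subintervals of $[0,1]$ with lengths $a_{j,i}(\vartheta,gZ_{\ell_j})$, $i\in I_j$. If $U_{\ell_j}$ falls in the one labelled $i$, stop and output $i$. Otherwise go to the next stage. If no stage stops, output a fixed label. This uses $g$ only through the input.

Let $r_j$ be the probability of reaching stage $j$. By induction,
\[
f_i=\sum_{k<j}r_k\bar a_{k,i}+r_jf_{j,i}.
\]
The conditional probability of stopping at stage $j$ is at least $\frac14\E_\alpha\chi_j(\vartheta,gZ_{\ell_j})$. This tends to $1/4$, because $Z_\ell\to\id$ in probability by (3). So $r_j\to0$, and the output is $i$ with probability $f_i$. Almost surely only finitely many stages are used and no $U_{\ell_j}$ is an endpoint. The endpoints are continuous in the input, so the output is then locally constant.

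\medskip
\emph{Step 2: general laws.} For $j\ge1$ and $i\in\mathbb Z$, let $\eta_{j,i}(y)=(1-|2^jy-i|)^+$, so that $\sum_i\eta_{j,i}=1$. For a word $w=(i_1,\dots,i_j)$, put
\[
\eta_w=\prod_{k\le j}\eta_{k,i_k},\qquad \pi_w(\vartheta,g)=\int\eta_w\,dQ_{\vartheta,g},
\]
with $\eta_w=1$ for the empty word. Call $w$ feasible if $\eta_w\not\equiv0$. For feasible $w$, the function $\pi_w$ is moderate and at most $1$. So the ratios $\pi_{wi}/\pi_w$, over the feasible one-letter extensions $wi$, are moderate and sum to $1$.

Partition $\mathbb N$ into infinite sets $\mathcal N_1,\mathcal N_2,\dots$. Given the first $j-1$ letters $w$, generate $i_j$ by applying Step 1 to these ratios and to $\mathcal N_j$. By independence, each word $w$ occurs as a prefix with probability $\pi_w$.

Along the resulting infinite word, the supports of the $\eta_w$ are nested nonempty compact sets that shrink to a point. Call this point $\Psi$. For every argument, $|\Psi-2^{-j}i_j|\le2^{-j}$. Each $i_j$ is almost surely locally constant, so $\Psi$ is almost surely continuous at the input. Also $\Prob_\alpha(i_j=i)=\int\eta_{j,i}\,dQ_{\vartheta,g}$, so $2^{-j}i_j\Rightarrow Q_{\vartheta,g}$. Hence $\Psi$ has law $Q_{\vartheta,g}$. \hfill$\square$

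\bigskip
\noindent\textbf{Proof of Theorem 1.} For (i) and (ii), take
\[
D=D_*=\{(\alpha,\beta)\in(0,2)\times[0,\infty):\ \beta>0\text{ or }\alpha>1\}.
\]
For (iii), take $D=(0,2)\times(0,\infty)$. Both sets are relatively open in $(0,2)\times[0,\infty)$, and $\lambda_\alpha(\beta)$ is continuous on them. Let $W\sim N(0,1)$. For $g=(m,s)$, let
\[
Q_{\vartheta,g}=\text{the law of }\ g\big(\lambda_\alpha(\beta s^\alpha)+vW\big), \tag{A.8}
\]
where, in the three cases,
\[
v=\sigma,\qquad v=\sigma/s,\qquad v=\sigma\sqrt{\alpha/(2-\alpha)}\;(\beta s^\alpha)^{1/2-\gamma}.
\]
This family is weakly continuous.

To check (4), write $g^{-1}=(m',1/s)$ and $\Sigma=s+1/s\ge2$. Fix $O=(x-\delta,x+\delta)$ and a compact $D_0\subset D$. Then
\[
Q_{\vartheta,g}(O)=\Prob(|W-y|<r),\qquad
y=\frac{m'+x/s-\lambda_\alpha(\beta s^\alpha)}{v},\qquad r=\frac{\delta}{sv}.
\]
We have $|\lambda_\alpha(h)|\le h+h^{-\gamma}$, and also $|\lambda_\alpha(h)|\le h+\alpha/(\alpha-1)$ when $\alpha>1$. The set $D_0$ is covered by a set on which $\beta$ is bounded away from $0$ and a set on which $\alpha-1$ has a positive lower bound. So there is a $C$ such that, on $D_0\times G$,
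\[
|\lambda_\alpha(\beta s^\alpha)|+|x|/s\le\Sigma^C,\qquad v^{\pm1}\le\Sigma^C,\qquad 1/r\le\Sigma^C. \tag{A.9}
\]
Let $p>2$ be the minimum of $p_3(\alpha)$ on $D_0$. By Young's inequality,
\[
y^2\le\Sigma^{4C}(1+|m'|)^2\le(1+|m'|)^p+\Sigma^{4Cp/(p-2)} .
\]
Since $-\log\Prob(|W-y|<r)\le y^2+2+\log^+(1/r)$, the bound (4) follows.

Take $\Psi$ from Lemma 2 and define the estimator by (5). Write $Z_0=(m_0,s_0)$ and $g=Z_0^{-1}=(m,s)$, so that $s=1/s_0$. By (1) and Lemma 1, jointly,
\[
X_n^*/c_n\Rightarrow s_0,\qquad \hat\vartheta_n\Rightarrow\vartheta=(\alpha,hs_0^\alpha)\in D,\qquad Z_{n,0}^{-1}Z_{n,\ell}\Rightarrow gZ_\ell .
\]
In particular, $\beta s^\alpha=h$. Formula (5) says that $\tilde\mu_n=Z_{n,0}(\Psi)$. The pair $(\vartheta,g)$ is independent of $(Z_\ell,U_\ell)_{\ell\ge1}$, so Lemma 2 applies conditionally on $Z_0$. The continuous mapping theorem and (A.8) give
\[
\theta_n^{-1}(\tilde\mu_n(b_n))\Rightarrow g^{-1}(\Psi)=\lambda_\alpha(h)+vW,
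\]
with $W$ independent of $Z_0$. Subtracting the second limit in (1), we get
\[
(e_n,\ X_n^*/c_n)\Rightarrow(vW,\ s_0). \tag{A.10}
\]
This proves (i) and (ii). For (iii), Karamata's theorem gives $Var(b_n)\sim\alpha hb_n^2/(2-\alpha)$, so that $\sigma\sqrt{Var(b_n)}/c_n\to v$. \hfill$\square$

\bigskip
Theorems 2 and 3 need one more lemma. Fix $\alpha$. Put $\eps_0=\alpha/2$ if $\alpha\le1$, and $\eps_0=(\alpha-1)/2$ otherwise. Let $\mathcal B_\eps$ be the set of continuous, piecewise linear, compactly supported functions on $\R$ with slopes in $[-\eps,\eps]$. For $\psi\in\mathcal B_{\eps_0}$ supported in $(0,\infty)$, define $F_\psi\in\RV_\alpha$ by
\[
\bar F_\psi(x)=x^{-\alpha}e^{\psi(\log x)},\qquad x\ge1 .
\]
For $\phi\in\mathcal B_{\eps_0}$, let $s=s(\phi)$ be the unique solution of $s^{-\alpha}e^{\phi(\log s)}=1$, and put
\[
\varrho(x)=e^{\phi(\log x)}\Big(1-\frac{\phi'(\log x)}{\alpha}\Big),\qquad
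H(\phi)=\int_0^\infty(\varrho\log\varrho-\varrho+1)\,\alpha x^{-\alpha-1}dx .
\]
We treat three estimation problems together. Each has a target and a shift $m=m(\phi)$:
\begin{align*}
&\text{(P1) } \mu(\infty),\text{ when }\alpha>1, && m=\int_0^\infty x^{-\alpha}(e^{\phi(\log x)}-1)dx;\\
&\text{(P2) } \mu(b_n),\text{ under (I)}, && m=\int_0^s x^{-\alpha}(e^{\phi(\log x)}-1)dx+s^{1-\alpha}-s;\\
&\text{(P3) } c_n/n, && m=s-1.
\end{align*}
In each problem the normalized error is $n(\text{estimate}-\text{target})/c_n$.

\medskip
\textbf{Lemma 3.} \textit{Suppose that, in one of these problems, the normalized error of an estimator converges in law to $Q$ for all $F\in\RV_\alpha$ (and, in (P2), for all $\{b_n\}$ satisfying (I)). Then there are $R\ge1$ and $0<\eps\le\eps_0$ such that}
\[
Q[m-Rs,\ m+Rs]\ge\tfrac14e^{-2H(\phi)}\qquad\text{for all }\phi\in\mathcal B_\eps. \tag{A.11}
\]

\noindent\textbf{Proof.} Let $e_n(F)$ be the normalized error for $F$, where in (P2) we take $b_n=c_n(F)$. Choose $R$ with $Q(-R+1,R-1)>3/4$. Given $\psi$ and $\phi$, write $F^{(n)}=F_{\psi+\phi(\,\cdot\,-\gamma\log n)}$, which is defined for large $n$. We claim that there are $\psi$ and $\eps$ such that, for every $\phi\in\mathcal B_\eps$,
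\[
\Prob_{F^{(n)}}\big(|e_n(F^{(n)})|\le R\big)\ge1/2\qquad\text{for all large }n. \tag{A.12}
\]

Suppose not. Start with $\psi_0=0$ and $x_0=1$. Given $\psi_{j-1}$ supported to the left of $\log x_{j-1}$, there is a $\phi_j\in\mathcal B_{\eps_0/j}$ for which the inequality in (A.12) fails infinitely often. Choose a failing $n_j\ge j$ so large that $\phi_j(\cdot-\gamma\log n_j)$ is supported to the right of $\log x_{j-1}$. Let $\psi_j$ be $\psi_{j-1}$ plus this translate, and let $F_j=F_{\psi_j}$. Then choose $x_j>\max\{j,x_{j-1},c_{n_j}(F_j)\}$ such that $\log x_j$ is to the right of the support of $\psi_j$ and $n_jx_j^{-\alpha}\le1/j$. In (P1), also require
\[
2n_jx_j^{1-\alpha}/(\alpha-1)\le c_{n_j}(F_j).
\]

The slopes of $\lim_j\psi_j$ tend to $0$ at infinity, so $F=\lim_jF_j$ belongs to $\RV_\alpha$. The laws $F$ and $F_j$ agree on $[0,x_j]$. They therefore have the same $c_{n_j}$, and the same target at $n=n_j$ in (P2) and (P3). Beyond $x_j$, both tails are at most $x_j^{-\alpha}(x/x_j)^{\eps_0-\alpha}$, so in (P1) their means differ by at most $2x_j^{1-\alpha}/(\alpha-1)$. In every case, $|e_{n_j}(F)-e_{n_j}(F_j)|\le1$. The laws of samples of size $n_j$ from $F$ and $F_j$ are within total variation distance $1/j$. Hence
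\[
\Prob_F(|e_{n_j}(F)|\le R-1)\le1/2+1/j .
\]
This contradicts the choice of $R$ and proves (A.12).

Fix this $\psi$ and $\eps$, and take $\phi\in\mathcal B_\eps$. For large $n$, the supports of $\psi$ and of the translate of $\phi$ are disjoint, $c_n(F_\psi)=n^\gamma$, and $c_n(F^{(n)})=sn^\gamma$. The density of $F^{(n)}$ with respect to $F_\psi$ is $\varrho(x/n^\gamma)$. So the relative entropy of a sample of size $n$ from $F^{(n)}$ with respect to one from $F_\psi$ is exactly $H(\phi)$.

In (P2), use $b_n=sn^\gamma$ for both laws. For $F_\psi$ this satisfies (I) with $h=s^{-\alpha}$. In all three problems, the target for $F^{(n)}$ minus the target for $F_\psi$ equals $mn^{\gamma-1}$; for (P2), use $\mu(b)=\int_0^b\bar F-b\bar F(b)$. So the event $E_n$ in (A.12) is exactly the event that the normalized error for $F_\psi$ lies in $[m-Rs,m+Rs]$. The data processing inequality gives
\[
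\Prob_{F^{(n)}}(E_n)\,\log\frac1{\Prob_{F_\psi}(E_n)}\le H(\phi)+\log2 .
\]
Hence $\Prob_{F_\psi}(E_n)\ge\frac14e^{-2H(\phi)}$ for large $n$. The interval is closed, so the portmanteau theorem gives (A.11). \hfill$\square$

\medskip
For $0<s<1$ we will use
\[
\phi_s(t)=-\big(\alpha\log(1/s)-\eps|t-\log s|\big)^+ .
\]
This function lies in $\mathcal B_\eps$, satisfies $s(\phi_s)=s$, and vanishes when $e^t\le s^{1+\alpha/\eps}$.

\bigskip
\noindent\textbf{Proof of Theorem 2.} If (i) or (ii) fails, Lemma 3 applies with $Q$ the point mass at $0$. It gives $|m(\phi_s)|\le Rs$ for all $0<s<1$. In (P3) this is false for small $s$.

For the other two problems, note that $\phi_s\le0$, and that $\phi_s(\log(su))\to-\infty$ as $s\to0$ for each $u>0$. Substituting $x=su$ and using Fatou's lemma, we get, in both (P1) and (P2),
\[
\limsup_{s\to0}\,s^{\alpha-1}m(\phi_s)\le1-\int_0^1u^{-\alpha}du<0 .
\]
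So $|m(\phi_s)|/s\to\infty$, a contradiction. This proves (i) and (ii).

For (iii), start with $\psi_1=0$ and $b_1=1$. Given $\psi_{n-1}$ and $b_{n-1}$, let $c=c_n(F_{\psi_{n-1}})$. Choose $x_n>\max(c,b_{n-1})$ with $nx_n^{-\alpha}\le1/n$ and with $\log x_n$ to the right of the support of $\psi_{n-1}$. Since $\int_1^\infty x^{-\alpha}dx=\infty$, there is a nonnegative $\phi\in\mathcal B_{\eps_0/n}$, supported to the right of $\log x_n$, with
\[
\int x^{-\alpha}(e^{\phi(\log x)}-1)dx>2c .
\]
Choose $b_n$ with $\log b_n$ to the right of its support.

The laws $F_{\psi_{n-1}}$ and $F_{\psi_{n-1}+\phi}$ both have $c_n=c$. Their values of $\mu(b_n)$ differ by more than $2c$, and their samples of size $n$ are within total variation distance $1/n$. So under one of them, $|e_n|>n$ with probability at least $(1-1/n)/2$. Call that law $F_{\psi_n}$.

The limit $F$ of these laws belongs to $\RV_\alpha$ and agrees with $F_{\psi_n}$ on $[0,x_{n+1}]$. Hence $h_n\le1/n$ and $\Prob_F(|e_n|>n)\ge1/2-o(1)$. \hfill$\square$

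\bigskip
\noindent\textbf{Proof of Theorem 3.} Clearly (iii) implies (i) and (ii).

\medskip
\emph{Each of (i) and (ii) implies (iv).} Take $R$ and $\eps$ from Lemma 3, for (P1) or (P2) respectively. Given $y\in\R$ and $0<r\le1$, put $s=r/(2R)$ and $x_1=s^{1+\alpha/\eps}$. In both problems,
\[
|m(\phi_s)|\le\frac{\alpha}{\alpha-1}\,x_1^{1-\alpha}.
\]
For $0<x_2\le x_1$ and $a\in[-1,1]$, let
\[
\phi(t)=\phi_s(t)+a\eps\big(1-|t-\log x_2+1|\big)^+ .
\]
The supports of the two terms do not overlap, so $\phi\in\mathcal B_\eps$ and $s(\phi)=s$. Moreover,
\[
m(\phi)=m(\phi_s)+x_2^{1-\alpha}J(a),\qquad
J(a)=\int_{e^{-2}}^1u^{-\alpha}\big(e^{a\eps(1-|1+\log u|)}-1\big)du .
\]
The function $J$ is continuous and strictly increasing, with $J(0)=0$. So its range contains $[-J_0,J_0]$ for some $0<J_0\le1$. Define $x_2\le x_1$ by
\[
J_0\,x_2^{1-\alpha}=|y|+\frac{\alpha}{\alpha-1}\,x_1^{1-\alpha}.
\]
Then $a$ can be chosen so that $m(\phi)=y$.

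We have $0<\varrho\le2e^{\eps}$ everywhere, and $\varrho=1$ on $(0,e^{-2}x_2)$. Therefore
\[
H(\phi)\le Cx_2^{-\alpha}\le C'\big(|y|^{\alpha/(\alpha-1)}+s^{-\alpha(1+\alpha/\eps)}\big),
\]
with constants that do not depend on $y$ or $r$. Since $[y-Rs,y+Rs]\subset(y-r,y+r)$, the bound (A.11) gives (7).

\medskip
\emph{(iv) implies (iii).} Repeat the proof of Theorem 1 with $W\sim Q$ and $v=1$. Write $a$ for the variable index, take $D=\{(a,\beta)\in D_*:a\le\alpha\}$, and use $\min(\hat\alpha_n,\alpha)$ in $\hat\vartheta_n$. Only the bound (4) needs a new check.

By (A.9), $|y|\le|m'|+\Sigma^C$ and $1/\min(r,1)\le\Sigma^C$. So (7) gives
\[
-\log Q_{\vartheta,g}(O)\le M\big[(|m'|+\Sigma^C)^{\alpha/(\alpha-1)}+\Sigma^{CM}\big].
\]
If $a\le\alpha$ and $A\ge\alpha/(\alpha-1)$, then $p_A(a)\ge\alpha/(\alpha-1)$. The right side is therefore at most $\Lambda_A(a,g^{-1})$ for large $A$. Thus Lemma 2 applies, and (A.10) gives $e_n\Rightarrow Q$. \hfill$\square$

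\bigskip
\noindent\textbf{Proof of Theorem 4.} Let $Q$ have a positive continuous density $f$. Suppose that $-\log f(y)=O(|y|^p)$ in both tails, and that $-\log f(y)\sim c|y|^p$ in at least one, with $c>0$. If $p\le\alpha/(\alpha-1)$, then (7) follows from $Q(y-r,y+r)\ge2r\min_{|x-y|\le1}f(x)$. If $p>\alpha/(\alpha-1)$, then (7) fails in that tail with $r=1$. By Theorem 3, this proves (ii).

For $1<a<2$, the density of $S_{a,\pm1}$ is positive and continuous. It decays like a power in one tail, and $-\log f(y)\sim c|y|^{a/(a-1)}$ in the other ([22], Section 2.5). Since $a/(a-1)\le\alpha/(\alpha-1)$ if and only if $a\ge\alpha$, (i) follows. \hfill$\square$

\end{document}
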